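# Risk-Averse Scenario Reduction: The Limits of Cuts and a Polynomial Method Beyond Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the computation of scenario reductions for two-stage stochastic linear programs with complete recourse and a law invariant coherent first-stage risk measure. A reduction is a reweighted subset of scenarios that reproduces the objective at every first-stage decision, with an error relative to the magnitude of the optimality cuts. For every such measure we give nearly matching upper and lower bounds on the size attainable by randomized polynomial methods that see the second stage only through cuts. For the mean–semideviation of order $p$ in dimension $n$, this size is $n^p$. Next, we pass this barrier when the second-stage problems are explicit linear programs: for $p\ge2$, a reduction of size $n^{(2p+1)/3}$ can be found in randomized polynomial time. These sizes are for fixed accuracy, up to factors polylogarithmic in $n$, the inverse of the smallest probability, and the input length.

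## 1 Introduction

This paper asks how many scenarios an efficient algorithm has to keep in order to preserve a risk-averse two-stage objective. We work with the model of Miller and Ruszczyński [14]. Their experiments compare methods that receive the whole linear program with decomposition methods that receive only cuts. We make the same comparison for scenario reduction. The reduced objective must be accurate at all first-stage decisions, so that it remains valid when constraints or integrality conditions are added. For this task, cuts turn out to be provably weaker than the linear programs that generate them.

Classical scenario reduction controls a probability metric [5], and approximation guarantees for robust problems appear in [6]. Our notion is closer to the approximation of zonoids [3] and to sketching for symmetric norms [17], where each scenario contributes one linear function. The closest work is by Jambulapati, Lee, Liu, and Sidford [8]. They reduce any sum of norms on $\mathbb R^n$ to nearly $n$ terms in polynomial time. For sums of $p$th powers they prove that about $n^{\max(1,p/2)}$ terms suffice under uniform smoothness, and they ask whether smoothness can be dropped. Without it, they prove that about $n^{2-1/p}$ terms suffice for $1\le p\le2$.

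Section 2 states the problem, and section 3 introduces the characteristic of a risk measure that governs the answer. Section 4 constructs reductions from cuts. Section 5 proves the corresponding lower bound. In section 6 we pass that bound for explicit linear programs. Section 7 specializes the results to mean–risk models and sums of norms.

Our results go beyond [8] in three respects. They cover every law invariant coherent risk measure. They determine what can be computed from evaluations: for $p$th powers, polynomially many evaluations give the exponent $p$ and no smaller one. Finally, they give a smaller exponent, when $p>4/3$, for costs defined by linear programs of polynomial size, even if these costs have exponentially many pieces. The last result rests on a relaxation for bilinear maximization over two symmetric polytopes, whose gap is at most $n^{2/3}$ up to logarithmic factors.

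## 2 The Model

There are $N_1$ first-stage scenarios with probabilities $p_i\ge1/N$, where $N$ is a power of two. We write $P(E)=\sum_{i\in E}p_i$. The problem of [14] is to minimize, over $x\in X$, the risk $\rho$ of the random cost with realizations $c_i^{\mathsf T}x+V_i(x)$, where
$$V_i(x)=\inf\{\rho_{2i}(Q_iy):\ W_iy=h_i-T_ix,\ y\ge0\}.$$
The coherent measure $\rho_{2i}$, with dual set $\mathscr A_i$, evaluates the uncertainty that remains after the second stage.

We assume that each set
$$\Pi_i=\{\pi:\ W_i^{\mathsf T}\pi\le Q_i^{\mathsf T}\nu\ \text{ for some }\nu\in\mathscr A_i\}$$
is nonempty and that the recourse is complete, so that $\Pi_i$ is compact. By [14, Thm. 3], $V_i(x)=\max_{\pi\in\Pi_i}\langle\pi,h_i-T_ix\rangle$. After a coordinate equal to 1 is appended to $x$, the cost of scenario $i$ becomes
$$F_i(x)=\max_{a\in K_i}\langle a,x\rangle,\qquad x\in\mathbb R^n, \tag{1}$$
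where $K_i=\{(c_i-T_i^{\mathsf T}\pi,\ h_i^{\mathsf T}\pi):\pi\in\Pi_i\}$ is its set of cuts. From now on, the $K_i$ may be any nonempty compact convex sets.

The magnitude of the cuts at $x$ is measured by the seminorms
$$G_i(x)=\max_{a\in K_i}|\langle a,x\rangle|,\qquad \|x\|=\rho(G(x)).$$
For another probability vector $p'$, let $\rho'$ be the same law invariant measure evaluated under $p'$. We call $p'$ an *$\varepsilon$-reduction* if
$$|\rho'(F(x))-\rho(F(x))|\le\varepsilon\|x\|\quad\text{for all }x\in\mathbb R^n. \tag{2}$$
Its *size* is the number of its positive entries.

If the $F_i$ are seminorms, (2) bounds the relative error. More generally, suppose $c_i^{\mathsf T}x\ge0$ on $X$ and $-\Pi_i\subset\Lambda\Pi_i$ for some $\Lambda\ge1$. Then $G_i\le\Lambda F_i$ at feasible points, and the relative error there is at most $\Lambda\varepsilon$.

We distinguish two kinds of access to the second stage.

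**Cut oracle.** Given $i$ and $x\in\mathbb R^n$, the oracle returns a maximizer in (1), and hence the value $F_i(x)$.

**Explicit input.** Each $K_i$ is given by a rational *lift*, that is, as an affine image of a polytope described by linear inequalities. This covers rational models in which the $\mathscr A_i$ are given by linear systems.

**Assumption 1.** *Numbers $0<r_0\le r_1$ are known such that $r_0|x|\le\|x\|\le r_1|x|$ for all $x$, where $|\cdot|$ is the Euclidean norm.*

A method is *polynomial* if its number of operations and oracle calls is polynomial in $n$, $N$, $1/\varepsilon$, $\log(r_1/r_0)$, and the length of any explicit input. For explicit input, Assumption 1 is no restriction. One passes to the span of the $K_i$, where it holds with numbers of polynomial length.

Throughout, $0<\varepsilon\le1/2$ and $L=\log(3nN/\varepsilon)$. The letters $C$ and $c$ denote positive constants that may change from line to line.

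## 3 Law Invariant Risk Measures

Let $Z^\downarrow(t)=\inf\{\tau:P[Z>\tau]\le t\}$. We consider functionals
$$\rho(Z)=\sup_{\zeta\in\mathscr S}\int_0^1\zeta(t)Z^\downarrow(t)\,dt, \tag{3}$$
where $\mathscr S$ is a set of nonnegative nonincreasing functions with $\sup_{\mathscr S}\int_0^1\zeta=1$. They are monotone and sublinear. They include the law invariant coherent risk measures [11] and the functionals $\|Z_+\|_{L_p}$.

The risk of a unit loss incurred with probability $t$ is
$$\varphi(t)=\sup_{\zeta\in\mathscr S}\int_0^t\zeta.$$
The function $\varphi$ is nondecreasing, $\varphi(t)/t$ is nonincreasing, and $t\le\varphi(t)\le1$. Our methods use $\rho$ only through the values of $\varphi$ on the grid $\mathscr T=\{1,\frac12,\dots,\frac1N\}$, which we regard as given. Note that $|\mathscr T|\le2L$. For $R\ge1$ define
$$H(R)=\max\Big\{\frac{t\,\varphi(s)}{s\,\varphi(t)}:\ s,t\in\mathscr T,\ s\le t,\ \varphi(t)\le R\,\varphi(s)\Big\}. \tag{4}$$

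We say that $\rho$ has *order* $p\ge1$ if $c_1t^{1/p}\le\varphi(t)\le c_2t^{1/p}$ for all $t$. In statements about such measures, constants may depend on $p$, $c_1$, and $c_2$. For them, $H(R)$ is within constant factors of $\min(R,N^{1/p})^{p-1}$.

For $Z\ge0$, Chebyshev's integral inequality gives $\rho(Z)\ge\frac{\varphi(t)}t\int_0^tZ^\downarrow$. Hence the unit ball of $\|\cdot\|$ lies in the symmetric convex body
$$B=\Big\{x:\ \int_0^tG(x)^\downarrow\le\frac t{\varphi(t)}\ \text{ for all }t\in\mathscr T\Big\}.$$
Every $x\in B$ satisfies
$$G(x)^\downarrow(u)\le\frac1{\varphi(t)}\quad(t\in\mathscr T,\ t\le u<1),\qquad \max_iG_i(x)\le\frac1{\varphi(1/N)}\le N. \tag{5}$$

The *sensitivity* of scenario $i$ is $\sigma_i=\max_{x\in B}G_i(x)$. Computing it is a convex maximization problem, and this is the source of the difficulty. For a probability vector $w$ put
$$D(w)=\max_{x\in B}\Big(\sum_iw_iG_i(x)^2\Big)^{1/2}.$$
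Numbers $\hat\sigma_i\ge\sigma_i$ are *$\Gamma$-estimates* if $\sum_iw_i\hat\sigma_i\le\Gamma D(w)$ for every probability vector $w$.

**Lemma 2.** *The sensitivities themselves are $\sqrt n$-estimates. If $\rho$ has order $p$ and the $\hat\sigma_i$ are $\Gamma$-estimates, then for all $\eta>0$*
$$P[\hat\sigma\ge\eta]\le CL\,\Gamma^{\max(p,2)}\eta^{-p}.$$

*Proof.* Choose $a_i\in K_i$ with $\max_{x\in B}\langle a_i,x\rangle=\sigma_i$, and let $Y=\sum_iw_ia_ia_i^{\mathsf T}$. On $B$ we have $x^{\mathsf T}Yx\le D(w)^2$. Therefore $\sigma_i^2\le D(w)^2a_i^{\mathsf T}Y^+a_i$ whenever $w_i>0$, where $Y^+$ is the pseudoinverse. Summation gives $\sum_iw_i\sigma_i^2\le nD(w)^2$, which proves the first claim.

For the second, (5) implies $\sum_ip_iG_i(x)^p\le CL$ on $B$. Suppose $I=\{i:\eta\le\hat\sigma_i<2\eta\}$ is nonempty, and let $w$ be the conditional distribution on $I$. Then $\eta\le\Gamma D(w)$.

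If $p\ge2$, we have $D(w)^p\le CL/P(I)$. If $p<2$, we use $G_i\le2\eta$ on $B$ for $i\in I$ to obtain $D(w)^2\le CL\eta^{2-p}/P(I)$. In both cases $P(I)\le CL\Gamma^{\max(p,2)}\eta^{-p}$. It remains to sum over $\eta,2\eta,4\eta,\dots$ □

## 4 Reduction by Cuts

We treat each probability level $s\in\mathscr T$ separately, in the spirit of the level sets of [1] and the multiscale weights of [9]. At level $s$ we allow the costs an error
$$\eta_s=\frac{\varepsilon}{L\varphi(s)}.$$
Fix a parameter $k\in[\frac1{200},n]$. Let $b$ and $\beta$ be sufficiently large constant multiples of $L$, and put
$$A=\frac{4bL}\varepsilon,\qquad \gamma=A\varphi(s)=\frac{4b}{\eta_s},\qquad\theta=\frac k{\beta n},\qquad S_s=2LAs\,H(A/\theta).$$
For $x\in B$ we have
$$\sum_{i:\ \gamma G_i(x)>\theta}p_i\,\gamma G_i(x)\le S_s. \tag{6}$$
To see this, integrate $\gamma G(x)^\downarrow$ over the set where it exceeds $\theta$. The interval $(0,s)$ contributes at most $As$. By (5), a dyadic interval $[t,2t)$ with $t\ge s$ contributes only if $\varphi(t)<(A/\theta)\varphi(s)$. In that case it contributes at most $At\varphi(s)/\varphi(t)\le AsH(A/\theta)$.

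Let $\psi(u)=u^\beta$ for $0\le u\le1$, and $\psi(u)=1+\beta(u-1)$ for $u\ge1$. For $d\in[k,2n]$, consider the log-concave probability measure $\mu_{sd}$ with density proportional to $e^{-\Psi}$, where
$$\Psi(z)=\lambda\sum_ip_i\psi(\gamma G_i(z)),\qquad\lambda=\frac d{\beta S_s}.$$
Let $U_{sd}$ be any set satisfying
$$\{i:\mu_{sd}[\gamma G_i>1]>\tfrac13\}\subset U_{sd}\subset\{i:\mu_{sd}[\gamma G_i>1]\ge\tfrac14\}. \tag{7}$$

The next lemma adapts the Pajor–Talagrand translation argument, as used in [8]. The high power in $\psi$ allows us to disregard the small terms omitted from (6).

**Lemma 3.** *We have $P(U_{sd})\le4n\beta S_s/d$. There is a set $\mathscr Z\subset\mathbb R^n$, on which $G_i\le\eta_s/4$ for all $i\notin U_{sd}$, such that*
$$\mu_{sd}(x+\mathscr Z)\ge\tfrac23e^{-100d}\quad(x\in B),\qquad \mu_{sd}(\mathscr Z)\ge\tfrac23. \tag{8}$$
*There is also a set $T_{sd}\subset B$ of at most $2e^{100d}$ points such that each $x\in B$ has some $x'\in T_{sd}$ with $G_i(x-x')\le\eta_s/2$ for all $i\notin U_{sd}$.*

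*Proof.* Write $\mu=\mu_{sd}$. As $\Psi$ is convex and $\Psi(0)=0$, for $\tau\ge1$ we have
$$\int e^{-\tau\Psi(z)}dz\ge\int e^{-\Psi(\tau z)}dz=\tau^{-n}\int e^{-\Psi(z)}dz.$$
Differentiation at $\tau=1$ gives $\mathbb E_\mu\Psi\le n$. By (7), $\mathbb E_\mu\Psi\ge\lambda P(U_{sd})/4$. This proves the first claim.

Let
$$\mathscr Z=\{z:\ \Psi(z)\le6n,\ \ \gamma G_i(z)\le b\text{ for all }i\notin U_{sd}\}.$$
By Borell's inequality [2], if a symmetric convex set has log-concave measure at least $2/3$, then its dilate by $b\ge1$ has measure at least $1-2^{-b/2}$. Together with Markov's inequality, this gives $\mu(\mathscr Z)\ge\frac56-N2^{-b/2}\ge\frac23$.

For all $u,h\ge0$,
$$\psi(u+h)-\psi(u)\le\beta h\min(u+h,1)^{\beta-1}.$$
Suppose $h\le\theta$, so that $h\le1/\beta\le1/4$. If $u\ge\frac12$, the last power is at most $(1+2/\beta)^\beta\min(u,1)^{\beta-1}\le15\psi(u)$. If $u<\frac12$, it is at most $(3/4)^{\beta-1}\le1/(2N)$.

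Apply these estimates with $u=\gamma G_i(z)$ and $h=\gamma G_i(x)$, where $z\in\mathscr Z$ and $x\in B$. Using (6) and $\lambda\le2nN$, we get
$$\Psi(z+x)-\Psi(z)\le\lambda\beta S_s+\beta\theta\Big(15\Psi(z)+\frac\lambda{2N}\Big)\le d+91k\le100d.$$
Integration over $\mathscr Z$ proves (8).

Finally, let $T_{sd}\subset B$ be maximal subject to the translates $x'+\mathscr Z$ being disjoint. Its cardinality is bounded by (8). By maximality, each $x\in B$ lies in $x'+\mathscr Z-\mathscr Z$ for some $x'\in T_{sd}$. □

The sets $T_{sd}$ occur only in the analysis. To compute $U_{sd}$ we use log-concave sampling [13]. Given values of $\Psi$ and two centered balls between which $\{\Psi\le1\}$ lies, one can sample $\mu_{sd}$ within total variation $\delta$. The work is polynomial in $n$, $1/\delta$, and the logarithm of the ratio of the radii.

Assumption 1 supplies the radii, because $u-1\le\psi(u)\le\beta u$. Comparing frequencies in $O(L)$ samples with $7/24$ gives (7), simultaneously for all sets used below, with probability at least $0.99$.

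**Reduction Method**

**Step 1:** For each $s\in\mathscr T$ compute $U_{sd}$ for $d=k,2k,4k,\dots,\bar d$, where $\bar d$ is the first term that is at least $n$.

**Step 2:** For each $s$ find a set $E_s$ containing every $i\notin U_{sk}$ with $\sigma_i>\eta_s$.

**Step 3:** For each $s$ form the list $U_{s\bar d},\dots,U_{s,2k},U_{sk},E_s,\{1,\dots,N_1\}$. Remove from each set the elements of its predecessors. The resulting nonempty sets are the *classes* of level $s$.

**Step 4:** Put
$$\Phi=\max_s\frac{n\beta S_s+(1+k)P(E_s)}s,\qquad M_0=\frac{CL^2\Phi}{\varepsilon^2},\qquad \pi_i=\min\Big(1,\sum_{I\ni i}\frac{M_0p_i}{P(I)}\Big),$$
where $I$ runs over the classes of all levels.

**Step 5:** Independently set $\xi_i=p_i/\pi_i$ with probability $\pi_i$, and $\xi_i=0$ otherwise. Return $p'=\xi/\sum_i\xi_i$.

Our three algorithms differ only in the choice of $k$ and the implementation of Step 2.

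**Theorem 4.** *Suppose $\varepsilon\le1/48$ and Steps 1 and 2 are carried out correctly. With probability at least $0.9$, the output is a $C\varepsilon$-reduction of size at most*
$$\frac{CL^8}{\varepsilon^3}\,n\,H\Big(\frac{CL^3n}{\varepsilon k}\Big)+\frac{CL^4}{\varepsilon^2}(1+k)\max_s\frac{P(E_s)}s. \tag{9}$$

*Proof.* There are at most $J=O(L)$ classes per level. The expected size is thus $O(L^2M_0)$, and Markov's inequality gives (9) with probability at least $0.95$.

Fix $s$. For each class $I$ we choose a finite set $T_I$ such that every $x\in B$ has a representative $x'\in T_I$ with $G_i(x-x')\le\eta_s$ for all $i\in I$:

- For the class coming from $U_{s\bar d}$, take an $\varepsilon/(LN)$-net of $B$ in its own norm. It has the required property by (5), and $\log|T_I|\le CnL$.
- For the class coming from $U_{sd}$ with $d<\bar d$, take $T_{s,2d}$.
- For the class coming from $E_s$, take $T_{sk}$.
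- For the last class, take $\{0\}$. This is justified by Step 2.

By Lemma 3, every class except the last satisfies
$$P(I)(\log|T_I|+L)\le CLs\Phi. \tag{10}$$

Write $\xi(E)=\sum_{i\in E}\xi_i$. For $i\in I$, the variable $\xi_i$ is either constant or at most $P(I)/M_0$. For $E\subset I$ and $\alpha\ge0$, Bernstein's inequality gives
$$\Pr\big[|\xi(E)-P(E)|>\varepsilon(P(E)+\alpha)\big]\le2\exp\Big(-\frac{3\varepsilon^2M_0(P(E)+\alpha)}{8P(I)}\Big).$$

Apply this with $\alpha=0$ to every whole class. In each class except the last, also apply it with $\alpha=s/J$ to the sets $\{i\in I:\pm F_i(x')>\tau\}$, where $x'\in T_I$ and $\tau\in\mathbb R$. There are at most $2(N+1)|T_I|$ such sets. In the last class these sets are empty or equal to $I$. By (10), if the constant in $M_0$ is large enough, all the estimates hold at all levels with probability at least $0.95$. In particular, $|\sum_i\xi_i-1|\le\varepsilon$.

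Now fix $x$ with $\|x\|\le1$. At level $s$, define $Z_i=F_i(x')$, where $x'$ is the representative of $x$ for the class of $i$. Then $|Z_i-F_i(x)|\le\eta_s$. Summing over the classes and normalizing, we obtain for all $\tau$
$$\big|P'[\pm Z>\tau]-P[\pm Z>\tau]\big|\le3\varepsilon\big(P[\pm Z>\tau]+s\big), \tag{11}$$
where $P'$ is the measure given by $p'$.

Put $\delta=12\varepsilon\le\frac14$, and let $t\in[s/2,s)$ with $t\le\frac12$. By (11), $P[Z>\tau]\le(1-\delta)t$ implies $P'[Z>\tau]\le t$. Likewise, $P[Z>\tau]>(1+\delta)t$ implies $P'[Z>\tau]>t$. Let $v$ and $v'$ denote $F(x)^\downarrow$ under $P$ and $P'$. With $\eta(t)=\eta_s$, it follows that
$$v((1+\delta)t)-2\eta(t)\le v'(t)\le v((1-\delta)t)+2\eta(t). \tag{12}$$
This extends to $t<1/(2N)$ with $\eta(t)=\eta_{1/N}$, because $v=\max_iF_i(x)$ on $(0,1/N)$.

Write $g=G(x)^\downarrow$. We have $v\le g$, and $v(t)\ge-g(\frac14)$ for $t<\frac34$. Therefore, for $\alpha\le\frac12$,
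$$\int_0^\alpha\big[v((1-\delta)t)-v((1+\delta)t)\big]dt=\frac{2\delta}{1-\delta^2}\int_0^{(1-\delta)\alpha}v-\frac1{1+\delta}\int_{(1-\delta)\alpha}^{(1+\delta)\alpha}v\le7\delta\int_0^\alpha g.$$
The last step uses $\alpha g(\frac14)\le2\int_0^\alpha g$. Together with (12), this gives $\int_0^\alpha|v'-v|\le\int_0^\alpha(7\delta g+2\eta)$ for $\alpha\le\frac12$. The same argument for $-F(x)$ bounds $\int_{1/2}^1|v'-v|$. Consequently,
$$\int_0^\alpha|v'-v|\le\int_0^\alpha(14\delta g+4\eta)\quad\text{for all }\alpha\in[0,1].$$

Each $\zeta\in\mathscr S$ is a mixture of indicators of intervals $(0,\alpha)$. Hence
$$\int_0^1\zeta|v'-v|\le14\delta\|x\|+4\sum_{s\in\mathscr T}\eta_s\varphi(s)\le C\varepsilon.$$
Formula (3) and homogeneity complete the proof. □

**Theorem 5.** *With a cut oracle and under Assumption 1, the following can be computed with probability at least $2/3$.*

*(a) For every $\rho$ of the form (3), by a polynomial method: an $\varepsilon$-reduction of size at most*
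$$CL^8\varepsilon^{-3}\,n\,H(CL^3n/\varepsilon).$$

*(b) For $\rho$ of order $p>1$ and $1\le k\le n^{\min(1/2,\,1-1/p)}$, with $e^{O(k)}$ times polynomial work: an $\varepsilon$-reduction of size at most*
$$C(L/\varepsilon)^C\,n^p/k^{p-1}.$$

*Proof.* We run the Reduction Method with a small constant multiple of $\varepsilon$.

(a) Take $k=1/200$. By (8), for each $x\in B$ the sets $\mathscr Z$ and $x+\mathscr Z$ have total $\mu_{sk}$-measure greater than 1, so they intersect. Thus $\sigma_i\le\eta_s/2$ for $i\notin U_{sk}$, and we may take $E_s=\emptyset$.

(b) Draw $CLe^{100k}$ samples from $\mu_{sk}$, each within total variation $\frac13e^{-100k}$. For each sample $z$ and each $i\notin U_{sk}$, obtain $a\in K_i\cup(-K_i)$ with $\langle a,z\rangle=G_i(z)$. Maximize $\langle a,\cdot\rangle$ over $B$ within a factor of 2 by the ellipsoid method [7]. Put $i$ in $E_s$ if a value above $\eta_s/4$ is found.

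Suppose $i\notin U_{sk}$ and $G_i(x)>\eta_s$ at some $x\in B$. By (8), with probability at least $1-1/(100N|\mathscr T|)$, some sample $z$ lies in $x+\mathscr Z$. For this sample,
$$\langle a,x\rangle\ge G_i(z)-G_i(z-x)\ge G_i(x)-2G_i(z-x)>\eta_s/2.$$
Hence $i\in E_s$, and Step 2 is correct with probability at least $0.99$.

Every $i\in E_s$ has $\sigma_i>\eta_s/4$. Lemma 2 therefore gives $P(E_s)/s\le C(L/\varepsilon)^Cn^{\max(p,2)/2}$. For the stated range of $k$ we have $kn^{\max(p,2)/2}\le n^p/k^{p-1}$. Substitution in (9) completes the proof. □

## 5 The Limits of Cuts

We now show that Theorem 5 is nearly best possible. Hiding a direction from an oracle is a familiar way to conceal a factor of about $\sqrt n$; see [4]. We use the same direction twice. Ordinary scenarios are made unusually cheap along it, and a few exceptional scenarios unusually expensive. This conceals a factor of about $n$.

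**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Let $\rho$ have the form (3), let $Q\ge\max(n,2)$ and $R=cn/\log Q\ge1$, and let $1\le j\le\log_2Q$ be an integer. There is a finite family of instances in $\mathbb R^n$, with cut oracles, such that:*

*(i) all probabilities are at least $1/(2nN)$, and $r_1/r_0$ is polynomial in $nN$;*

*(ii) each $F_i$ is a seminorm and is the value of a rational linear program with $O(n+2^j)$ variables and constraints;*

*(iii) every randomized method making at most $Q$ calls has, on some instance, probability less than $1/3$ of returning a $\frac12$-reduction of size at most*
$$c\,\frac{jn}{\log Q}\,H(R).$$

*Proof.* Let $s,t$ attain the maximum in (4), and put $g=\varphi(t)/\varphi(s)\le R$. For a large absolute constant $C_0$, set
$$\omega=\Big\lceil\sqrt{2\log(100Q^3)}\Big\rceil,\qquad d=\lceil C_0g\omega^2\rceil,\qquad r=\sqrt d/\omega,\qquad q=\lfloor n/d\rfloor.$$
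If $c$ is small, then $q\ge1$. Also $jq\le n$ and $r^2\ge C_0g$.

Take $q$ disjoint blocks of $d$ coordinates. To each block assign $jt/s$ scenarios, each of probability $s/(2jq)$, whose costs depend only on that block. One further scenario carries the remaining probability $1-t/2$. Its cost is the $\ell_1$ norm of the unused coordinates.

By Kashin's theorem [10], there is a rational $2d\times d$ matrix $E$ with $c_0|x|\le\|Ex\|_1\le|x|$, where $c_0\in(0,1)$ is an absolute rational constant. Let $K^0=E^{\mathsf T}[-1,1]^{2d}$. This polytope lies between the centered balls of radii $c_0$ and 1.

Independently in each block, choose a uniformly random set $I$ of $j$ *exceptional* scenarios. For each $J\subset I$, choose an independent uniform vector $u_J\in\{\pm1/\omega\}^d$, so that $|u_J|=r$. The ordinary scenarios of the block have the cut set
$$K=\{a\in K^0:\ |\langle a,u_J\rangle|\le1\text{ for all }J\subset I\}.$$
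An exceptional scenario $i$ has
$$K_i=\operatorname{conv}\big(K\cup\{\pm c_0u_J:J\ni i\}\big).$$

The ordinary cost equals $\min_y\big(\|E(x-\sum_Jy_Ju_J)\|_1+\|y\|_1\big)$, and an exceptional cost is its maximum with $2^j$ linear functions. This gives (ii). All these cut sets lie between the balls of radii $\min(c_0,1/r)$ and $r$, which gives (i).

Consider a reference instance in which all scenarios of the blocks have the cut set $K^0$. Fix its oracle $a(x)$. In the random instance, let the oracle return $a(x)$ whenever this is a valid answer. It is valid if, in the block concerned,
$$|\langle u_J,x\rangle|\le|x|\quad\text{and}\quad|\langle u_J,a(x)\rangle|\le1\quad\text{for all }J.$$

Fix the random choices of the method. Its run on the reference instance is independent of the sets $I$ and the vectors $u_J$. Hoeffding's inequality gives $\Pr[|\langle u_J,x\rangle|>|x|]\le2/(100Q^3)$ for each fixed $x$. By a union bound, with probability at least $0.94$ the two runs coincide and $|\langle u_J,u_{J'}\rangle|\le r$ for all $J\ne J'$ in every block.

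Suppose the reference run keeps at most $jqt/(10s)$ scenarios. The expected number of exceptional ones among them is at most $jq/10$. So, with probability at least $0.8$, at least half of all exceptional scenarios are discarded. We show that the output is not a $\frac12$-reduction when all these events occur.

In each block, let $J$ be the set of discarded exceptional scenarios. Define $x$, $x'$, and $x''$ to equal, in that block, $u_J$, the first unit vector, and $u_I$, respectively. Their unused coordinates are zero. The costs obey the following bounds.

| Scenario | $F_i(x)$ | $F_i(x')$ | $F_i(x'')$ |
|---|---|---|---|
| ordinary | $\le1$ | in $[c_0,1]$ | $\le1$ |
| exceptional, kept | $\le r$ | in $[c_0,1]$ | in $[c_0r^2,r^2]$ |
| exceptional, discarded | $\ge c_0r^2$ | in $[c_0,1]$ | in $[c_0r^2,r^2]$ |

The discarded exceptional scenarios have total probability at least $s/4$. Thus
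$$\rho(F(x))\ge\tfrac14c_0r^2\varphi(s),\qquad\rho(F(x'))\le g\varphi(s),\qquad\rho(F(x''))\le2r^2\varphi(s).$$
On every kept scenario,
$$F_i(x)\le\frac{F_i(x')}{c_0}+\frac{F_i(x'')}{c_0r}.$$
If (2) held with $\varepsilon=\frac12$, monotonicity and sublinearity of $\rho'$ would give
$$\frac{c_0r^2}8\le\frac3{2c_0}(g+2r).$$
This is false for large $C_0$.

The average success probability over the family is therefore at most $0.26$. Finally, $q\ge n/(2d)$ implies $jqt/(10s)\ge c\,jnH(R)/\log Q$. □

With $j=\lfloor\log_2Q\rfloor$, the lower bound becomes $c\,nH(cn/\log Q)$. Thus, at fixed accuracy, the size attainable from polynomially many cuts is $nH(n)$. The two bounds differ by polylogarithmic factors in front of $H$ and in its argument, and by the replacement of $N$ with $2nN$.

For measures of order $p$ with $N\ge n^p$, the lower bound is $c\,n^p/(\log Q)^{p-1}$. It matches Theorem 5(b), up to polylogarithmic factors, throughout the range of that statement.

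## 6 Reduction of Explicit Linear Programs

For $j=1$, the instances of Theorem 6 have second-stage programs with only $O(n)$ variables and constraints. We now show that reading such programs gives information which polynomially many cuts cannot supply.

Let $h_K$ be the support function of a set $K$. Let $g$ be a standard Gaussian vector in $\mathbb R^n$, and put $\ell(K)=(\mathbb E\,h_K(g)^2)^{1/2}$. Write a lift of $K$ as
$$K=\{a(t):\ s_1(t)\ge0,\dots,s_m(t)\ge0\},$$
where the map $a$ and the *slacks* $s_j$ are affine. The key observation is a Gaussian average of the slack factorization of Yannakakis [18].

**Lemma 7.** *If $K=-K$, there are vectors $u_1,\dots,u_m\in\mathbb R^n$ such that $a(t)=\sum_js_j(t)u_j$ for all $t$, and every feasible $t$ satisfies*
$$\sum_js_j(t)|u_j|\le C\ell(K)\sqrt{\log2m}. \tag{13}$$

*Proof.* By linear programming duality, for each $g$ there is $y(g)\ge0$ such that, identically in $t$,
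$$h_K(g)-\langle g,a(t)\rangle=\sum_jy_j(g)s_j(t). \tag{14}$$
Choosing basic solutions makes $y$ measurable and of at most linear growth. Put $u_j=-\mathbb E[y_j(g)g]$. Multiply (14) by $-g$ and take expectations. As $h_K$ is even, this gives $a(t)=\sum_js_j(t)u_j$.

Choose unit vectors $\theta_j$ with $\langle\theta_j,u_j\rangle=|u_j|$. For feasible $t$, the terms on the right of (14) are nonnegative, and their sum is at most $2h_K(g)$. Hence
$$\sum_js_j(t)|u_j|=\mathbb E\sum_js_j(t)y_j(g)\langle-g,\theta_j\rangle\le2\,\mathbb E\Big[h_K(g)\max_j|\langle g,\theta_j\rangle|\Big].$$
Now use the Cauchy–Schwarz inequality and $\mathbb E\max_j\langle g,\theta_j\rangle^2\le C\log2m$. □

We also need the theorem of Figiel, Tomczak-Jaegermann, and Pisier; see [15, Chs. 2–3]. For every symmetric convex body $B\subset\mathbb R^n$ there are linear coordinates in which
$$\ell(B)\,\ell(B^\circ)\le Cn\log2n, \tag{15}$$
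where $B^\circ$ is the polar body. These coordinates are used only in the analysis.

Consider the maximization of $\langle a,x\rangle$ over $a\in K$ and $x\in B$, for two symmetric polytopes given by lifts. We use the standard relaxation by products of constraints, with a semidefinite condition [12, 16].

Its variable is a linear functional $\mathscr E$ on polynomials of degree at most two in the variables of both lifts. We count the constant 1 as a slack. The relaxation is
$$\begin{aligned}\max\quad&\mathscr E\langle a,x\rangle\\ \text{s.t.}\quad&\mathscr E1=1,\qquad\mathscr E[f^2]\ge0\ \text{ for all affine }f,\\ &\mathscr E[ss']\ge0\ \text{ for all slacks }s,s'\text{ of either lift.}\end{aligned} \tag{16}$$
Evaluation at a feasible point satisfies these constraints, so (16) bounds the true maximum from above.

This semidefinite program has polynomial size. By linear programming, we may restrict each lift to its affine hull and remove redundant inequalities. The moments of the uniform distribution on a small interior cube are then strictly feasible. Boundedness of the lifts bounds all feasible moments. The resulting inner and outer radii have polynomial length, so an upper bound within a factor of 2 of the value of (16) is computable in polynomial time [7].

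**Theorem 8.** *Let $B$ and $K_1,\dots,K_{N_1}$ be origin-symmetric polytopes in $\mathbb R^n$, with $B$ of full dimension, given by lifts with at most $m$ inequalities each. Let $\hat\sigma_i$ be the value of (16) for $B$ and $K_i$. Then, for every probability vector $w$,*
$$\sum_iw_i\hat\sigma_i\le C\,n^{2/3}(\log2n\,\log2m)^{1/3}\,D,\qquad D=\max_{x\in B}\Big(\sum_iw_ih_{K_i}(x)^2\Big)^{1/2}.$$

*Proof.* A linear change of $x$, with the dual change of $a$, affects neither side. We may therefore assume (15).

Let $\mathscr E_i$ solve (16) for $K_i$. Its vector of first moments is feasible for both lifts, so (13) holds with $\mathscr E_is_j$ in place of $s_j(t)$. Two further properties follow from (14).

First, for any slack $s$ and any fixed $g$, we have $\mathscr E_i[s\,(h_B(g)-\langle g,x\rangle)]\ge0$. Therefore
$$\mathscr E_i[s\,x]\in(\mathscr E_is)B. \tag{17}$$
Second, for a fixed vector $z$, both functions $h_{K_i}(z)\pm\langle a,z\rangle$ are nonnegative combinations of slacks. Applying $\mathscr E_i$ to their product gives
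$$\mathscr E_i\big[\langle a,z\rangle^2\big]\le h_{K_i}(z)^2. \tag{18}$$

Define the $n\times n$ matrices
$$X=\sum_iw_i\mathscr E_i[xx^{\mathsf T}],\qquad M=\sum_iw_i\mathscr E_i[xa^{\mathsf T}],\qquad Y=\sum_iw_i\mathscr E_i[aa^{\mathsf T}].$$
The block matrix $\begin{pmatrix}X&M\\M^{\mathsf T}&Y\end{pmatrix}$ is positive semidefinite, and $\operatorname{tr}M=\sum_iw_i\hat\sigma_i$. By (18),
$$|Y^{1/2}z|\le D\quad\text{for all }z\in B. \tag{19}$$

Lemma 7 for $K_i$ gives $\mathscr E_i[xa^{\mathsf T}]=\sum_j\mathscr E_i[s_jx]\,u_j^{\mathsf T}$. Let $\|\cdot\|_*$ denote the sum of singular values. From (17), (19), and (13),
$$\big\|Y^{1/2}\mathscr E_i[xa^{\mathsf T}]\big\|_*\le D\sum_j(\mathscr E_is_j)|u_j|\le CD\,\ell(K_i)\sqrt{\log2m}.$$
The definition of $D$ implies
$$\sum_iw_i\ell(K_i)\le\Big(\mathbb E\sum_iw_ih_{K_i}(g)^2\Big)^{1/2}\le D\,\ell(B^\circ).$$
Consequently,
$$\|Y^{1/2}M\|_*\le CD^2\,\ell(B^\circ)\sqrt{\log2m}. \tag{20}$$
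In the same way, Lemma 7 for $B$, applied to the second factor of $xx^{\mathsf T}$, gives
$$\|Y^{1/2}X\|_*\le CD\,\ell(B)\sqrt{\log2m}. \tag{21}$$

Choose an orthonormal basis in which $Y^{1/2}$ is diagonal, with entries $\alpha_l$. Positive semidefiniteness gives $M_{ll}^2\le\alpha_l^2X_{ll}$, and hence
$$|M_{ll}|^3\le(\alpha_l|M_{ll}|)(\alpha_lX_{ll}).$$
The absolute values of the diagonal entries of a matrix sum to at most its norm $\|\cdot\|_*$. Hölder's inequality now yields
$$\operatorname{tr}M\le\big(n\,\|Y^{1/2}M\|_*\,\|Y^{1/2}X\|_*\big)^{1/3}.$$
Substituting (20), (21), and (15) proves the assertion. □

We can now prove the main result.

**Theorem 9.** *Let $\rho$ have order $p>4/3$, and let the input be explicit and of length $m$. A randomized polynomial method finds, with probability at least $2/3$, an $\varepsilon$-reduction of size at most*
$$C\Big(\frac{L+\log m}\varepsilon\Big)^Cn^{\chi(p)},\qquad \chi(p)=\begin{cases}(2p+1)/3,&p\ge2,\\ 7/3-4/(3p),&4/3<p<2.\end{cases}$$
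*In both cases $\chi(p)<p$.*

*Proof.* The function $G_i$ is the support function of $\operatorname{conv}(K_i\cup-K_i)$. The usual disjunctive formulation gives this set a lift of polynomial size. By duality, the epigraph of $G_i$ also has a linear formulation of polynomial size.

Each constraint defining $B$ can be written as
$$\min_\tau\Big(t\tau+\sum_ip_i(G_i(x)-\tau)_+\Big)\le\frac t{\varphi(t)}.$$
Rounding the right-hand sides up to rationals, within a factor of 2, changes only constants in the preceding sections. The auxiliary variables can be bounded by numbers of polynomial length. Thus $B$ has a lift of polynomial size.

We solve (16) once for each scenario, using $B$ and $\operatorname{conv}(K_i\cup-K_i)$. By Theorem 8, the computed upper bounds $\hat\sigma_i$ are $\Gamma$-estimates with $\Gamma\le Cn^{2/3}(L+\log m)$.

In Step 2 take $E_s=\{i:\hat\sigma_i>\eta_s\}$. With $\bar p=\max(p,2)$, Lemma 2 gives
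$$\frac{P(E_s)}s\le C\Big(\frac{L+\log m}\varepsilon\Big)^Cn^{2\bar p/3}.$$
Apart from a factor of the same form, (9) is at most
$$\frac{n^p}{k^{p-1}}+k\,n^{2\bar p/3}.$$
For $k=n^{1-2\bar p/(3p)}\ge1$, both terms equal $n^{\chi(p)}$. The other steps of the Reduction Method are polynomial for every $k$. Running it with a small constant multiple of $\varepsilon$ completes the proof. □

Compare this with Theorem 6 for $j=1$ and $n^p\le N<2n^p$. On those instances, a method making $Q$ calls needs $c(n/\log Q)^p$ scenarios. It therefore needs $\exp(n^{\Omega(1)})$ cuts to match what Theorem 9 obtains in polynomial time from the same linear programs.

The argument also applies to two classical problems of convex maximization.

**Corollary 10.** *For polytopes in $\mathbb R^n$ given by rational lifts with at most $m$ inequalities, the following values can be approximated in deterministic polynomial time:*

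*(a) $\max\{\langle a,x\rangle:a\in K,\ x\in B\}$ within a factor $Cn^{2/3}(\log2n\,\log2m)^{1/3}$, if $K$ and $B$ are origin-symmetric and $B$ has full dimension;*

*(b) $\max\{|a|:a\in K\}$ within a factor $C(n\log2m)^{1/4}$.*

*Proof.* Part (a) is Theorem 8 with one scenario.

For (b), replace $K$ by $\operatorname{conv}(K\cup-K)$, and let $r$ be the maximum. Maximize $\mathscr E|a|^2$ under the constraints of (16) for this single lift. The value is at least $r^2$. By Lemma 7 and the analogue of (17),
$$\mathscr E|a|^2=\sum_j\langle\mathscr E[s_ja],u_j\rangle\le Cr\,\ell(K)\sqrt{\log2m}\le Cr^2\sqrt{n\log2m}.$$
Taking square roots proves (b). □

For general convex bodies given by an oracle, the best polynomial-time factor in (b) is $\sqrt n$, up to logarithmic factors [4].

## 7 Application to Mean–Risk Models and Sums of Norms

Consider the two families of first-stage measures in [14], with a fixed risk coefficient $\varkappa\in(0,1]$. The mean–semideviation of order $p$ has
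$$\varphi(t)=t+\varkappa(1-t)t^{1/p},\qquad \varkappa t^{1/p}\le\varphi(t)\le2t^{1/p}.$$
It therefore has order $p$ in the sense of section 3.

The model with weighted deviation from the quantile at tail level $\alpha$ has
$$\varphi(t)=(1-\varkappa)t+\varkappa\min(1,t/\alpha).$$
Here $H(R)\le1/\alpha$. If $R\ge1/\varkappa$ and $N\ge1/\alpha$, the choice $t=1$, $s\in[\alpha,2\alpha)$ gives $H(R)\ge\varkappa/(2\alpha)$.

Table 1 collects the consequences of Theorems 5, 6, and 9.

| First-stage measure | Cut oracle (upper and lower bound) | Explicit input (upper bound) |
|---|---|---|
| Expectation, or mean–semideviation of order 1 | $n$ | $n$ |
| Mean–deviation from quantile | $n/\alpha$ | $n/\alpha$ |
| Mean–semideviation of order 2 | $n^2$ | $n^{5/3}$ |
| Mean–semideviation of order $p\ge2$ | $n^p$ | $n^{(2p+1)/3}$ |

Table 1: Worst-case sizes of reductions found by polynomial methods, at fixed accuracy and up to polylogarithmic factors. The lower bounds assume $N\ge1/\alpha$ or $N\ge n^p$, as appropriate.

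For $\rho(Z)=\|Z_+\|_{L_p}$ and seminorms $F_i$, a reduction sparsifies a sum of $p$th powers. The proof of Theorem 6 uses only that $\rho'$ is a monotone sublinear function of the kept costs, so it also covers arbitrary nonnegative weights. Hence, for methods making polynomially many evaluations, the smoothness assumption of [8] cannot be dropped for any $p>1$.

For $1<p\le2$, attaining the size $n^{2-1/p}$ of [8, Thm. 1.7], up to polylogarithmic factors, requires $\exp(n^{1-1/p}/\log^Cn)$ oracle calls in the worst case. By Theorem 5(b), $\exp(O(n^{1-1/p}))$ times a polynomial number of cuts suffice.

We have not optimized the powers of $L$ and $1/\varepsilon$. The lower bound concerns uniform approximation by subsets of the given scenarios, and says nothing against solving a single problem by decomposition. We do not know whether the exponents in Theorem 9 are best possible.

## References

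[1] Błasiok, J., V. Braverman, S. R. Chestnut, R. Krauthgamer, and L. F. Yang, Streaming symmetric norms via measure concentration, *Proceedings of STOC*, 2017; arXiv:1511.01111.

[2] Borell, C., Convex measures on locally convex spaces, *Arkiv för Matematik*, 12, 239–252, 1974.

[3] Bourgain, J., J. Lindenstrauss, and V. Milman, Approximation of zonoids by zonotopes, *Acta Mathematica*, 162, 73–141, 1989.

[4] Brieden, A., P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits, Deterministic and randomized polynomial-time approximation of radii, *Mathematika*, 48, 63–105, 2001.

[5] Dupačová, J., N. Gröwe-Kuska, and W. Römisch, Scenario reduction in stochastic programming, *Mathematical Programming*, 95, 493–511, 2003.

[6] Goerigk, M., and M. Khosravi, Optimal scenario reduction for one- and two-stage robust optimization, arXiv:2209.00499, 2022.

[7] Grötschel, M., L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, Berlin, 1988.

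[8] Jambulapati, A., J. R. Lee, Y. P. Liu, and A. Sidford, Sparsifying sums of norms, *Proceedings of FOCS*, 2023; arXiv:2305.09049.

[9] Jambulapati, A., J. R. Lee, Y. P. Liu, and A. Sidford, Sparsifying generalized linear models, *Proceedings of STOC*, 2024; arXiv:2311.18145.

[10] Kashin, B. S., Diameters of some finite-dimensional sets and classes of smooth functions, *Mathematics of the USSR-Izvestiya*, 11, 317–333, 1977.

[11] Kusuoka, S., On law invariant coherent risk measures, *Advances in Mathematical Economics*, 3, 83–95, 2001.

[12] Lovász, L., and A. Schrijver, Cones of matrices and set-functions and 0–1 optimization, *SIAM Journal on Optimization*, 1, 166–190, 1991.

[13] Lovász, L., and S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures & Algorithms*, 30, 307–358, 2007.

[14] Miller, N., and A. Ruszczyński, Risk-averse two-stage stochastic linear programming: modeling and decomposition, *Operations Research*, 59, 125–132, 2011. Theorem numbers refer to the preprint of July 29, 2009.

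[15] Pisier, G., *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, Cambridge, 1989.

[16] Sherali, H. D., and W. P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM Journal on Discrete Mathematics*, 3, 411–430, 1990.

[17] Song, Z., R. Wang, L. F. Yang, H. Zhang, and P. Zhong, Efficient symmetric norm regression via linear sketching, *Proceedings of NeurIPS*, 2019; arXiv:1910.01788.

[18] Yannakakis, M., Expressing combinatorial optimization problems by linear programs, *Journal of Computer and System Sciences*, 43, 441–466, 1991.
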